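# Limits of Negation-Free Rewriting for Datalog Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular materialisation hands certain sets of datalog rules, called modules, to custom algorithms that skip most of the rule instances considered by seminaïve evaluation. We ask whether the same savings can be obtained by rewriting a module into a better datalog program. Our modules contain neither negation nor constants. A rewriting must be negation-free, but it may use arbitrary auxiliary predicates and precomputed relations.

For symmetric–transitive closure the answer is no: every rewriting has $\Omega(n^3)$ applicable rule instances on some input with $n$ constants, whereas the custom algorithm takes $O(n^2)$ steps. The proof also gives a tight cubic bound for monotone circuits computing the transitive closure of an undirected graph. For an arbitrary module of pebble-game width $k$, the best rewriting has between $\Omega((n/\log n)^k)$ and $O(n^{2k-1})$ instances in the worst case, and $O(n^k)$ if the module is frontier-guarded or nonrecursive. For modules of arity at most two we obtain a decidable dichotomy: either some rewriting is linear in the size of the materialisation, or every rewriting needs $\Omega(n^3/\log^3 n)$ instances. All lower bounds are unconditional.

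## 1 Introduction

Many datalog systems answer queries over a *materialisation*, the set of all facts that follow from a program and a dataset. It is usually computed by seminaïve evaluation, which visits every applicable rule instance once, and there can be far more instances than facts. Hu, Motik, and Horrocks (2019) therefore split a program into *modules* and let custom algorithms compute the consequences of individual modules. They give such algorithms for transitive closure and for symmetric–transitive closure.

These two algorithms differ in character. As its authors observe, the first can largely be imitated by rewriting the transitivity rule. The second maintains connected components, and no rewriting is offered for it. Others have also stepped outside datalog at this point: Nappa et al. (2019) build equivalence relations into a datalog compiler, and Ganzinger and McAllester (2001) express union–find using rule priorities and deletion. Is this necessary, or would a sufficiently clever program do equally well on an ordinary engine? More generally, how many of a module's rule instances can rewriting remove?

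Existing work on datalog does not settle these questions. Decomposing rule bodies gives upper bounds (Yannakakis 1990; Zhao et al. 2024). Zhao et al. also prove lower bounds on grounding size, but for particular programs over the tropical semiring. Fan, Koutris, and Roy (2025) classify programs by circuit depth and formula size. Koutris and Deep (2023) prove conditional time bounds for chain programs, but hardness for algorithms cannot explain a problem that has a quadratic algorithm.

Monotone circuits are closer to our question, and they have been used to study datalog before (Afrati, Cosmadakis, and Yannakakis 1995; Kikot et al. 2012). The cubic bound for Boolean matrix product (Paterson 1975; Mehlhorn and Galil 1976) covers directed closure. It does not cover undirected closure, where paths can zigzag. For the latter, the best bound that we know to follow from published work is $\Omega(n^3/\log^3 n)$. It comes from the argument of Razborov (1985) and Alon and Boppana (1987) separating triangles from bipartite graphs, since bipartiteness can be read off the components of a graph's double cover. Recursive programs correspond to circuits with cycles, for which a bound of $\Omega(n^3/\log^4 n)$ is known for triangle detection (Karchmer 1993; Cavalar and Oliveira 2025).

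In this paper we study negation-free rewritings of modules without negation or constants. In Section 4 we show that a pebble game determines the exponent of the best rewriting within a factor of two, and exactly for frontier-guarded and nonrecursive modules. In Section 5 we show that symmetric–transitive closure costs $\Theta(n^3)$. An entropy argument removes the logarithmic loss of the earlier method and gives a bound for each individual dataset. In Section 6 we identify exactly the modules of arity at most two that can be rewritten to use a constant number of rule instances per materialised fact. The proofs are in the appendix.

## 2 Preliminaries

We use the standard notions of atoms, facts, rules, and programs. All rules are safe and negation-free. A *dataset* is a finite set of facts, and $\mathrm{mat}(\Pi,E)$ is the least superset of a dataset $E$ that is closed under a program $\Pi$. A rule instance is *applicable* if its body is contained in the materialisation. We write $[n]$ for $\{1,\dots,n\}$.

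A *module* is a constant-free program with at least one predicate of positive arity. Its *arity* is the largest arity of its predicates. Other rules can read and derive facts over any predicate of a module, so all of its predicates are both inputs and outputs. For every module $\Pi$ and mapping $h$ of constants,

$$h(A)\subseteq B \quad\text{implies}\quad h(\mathrm{mat}(\Pi,A))\subseteq \mathrm{mat}(\Pi,B). \tag{1}$$

We often read a rule body as a dataset whose constants are the rule's variables. A module $\Pi$ *entails* a rule $A\to H$ if $H\in\mathrm{mat}(\Pi,A)$. Two modules are *equivalent* if each entails the rules of the other. This is decidable, and by (1) it means that they have the same materialisation on every dataset.

A module is *frontier-guarded* if each rule has a body atom containing all head variables. It is *nonrecursive* if its predicate dependency graph is acyclic. Unless stated otherwise, asymptotic notation hides constants that depend on the programs involved.

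## 3 Motivation

Let $\Pi^{\mathsf{stc}}$ be the module consisting of the following rules.

$$R(x,y)\wedge R(y,z)\to R(x,z) \qquad\qquad R(x,y)\to R(y,x)$$

On a connected graph with $n$ vertices it has $\Theta(n^3)$ applicable instances. Finding the connected components and listing their pairs takes only $O(n^2)$ steps.

**Example 1.** Following the treatment of transitivity by Hu, Motik, and Horrocks, we store the facts that reach the module from outside in a predicate $X_R$, and we use these rules.

$$X_R(x,y)\to X_R(y,x)\qquad X_R(x,y)\to R(x,y)\qquad X_R(x,y)\wedge R(y,z)\to R(x,z)$$

With $m$ external facts there are $O(nm)$ applicable instances. This is quadratic on sparse inputs, but still cubic on dense ones.

One would like to search from just one representative of each component. Being a representative is not a monotone property, so this particular idea is unavailable. Other ideas might use an order on the constants, hash functions, or precomputed expanders. Such relations add considerable power.

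**Example 2.** Suppose that precomputed relations $\mathit{And}$ and $\mathit{Or}$ describe the wiring of a monotone circuit, possibly with cycles. Two rules evaluate it with a constant number of instances per gate.

$$\mathit{And}(g,h,h')\wedge T(h)\wedge T(h')\to T(g)\qquad \mathit{Or}(g,h)\wedge T(h)\to T(g)$$

Thus one fixed program can follow a different strategy for each $n$, and counting the variables in its rules says little about its cost.

## 4 Framework

### 4.1 Rewritings

Let $\Sigma$ be the set of predicates of a module $\Pi$. For a dataset $E$ over $\Sigma$, let $E^X$ be the result of replacing each predicate $R$ with a fresh predicate $X_R$.

**Definition 1.** A *rewriting* $\Gamma$ of $\Pi$ consists of a negation-free program $\Pi'$ and datasets $B_1,B_2,\dots$ such that, for each $n$ and each dataset $E$ over $\Sigma$ with constants in $[n]$, the $\Sigma$-facts in $\mathrm{mat}(\Pi',E^X\cup B_n)$ are exactly those in $\mathrm{mat}(\Pi,E)$. The rewriting is *plain* if all $B_n$ are empty.

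We write $\mathrm{cost}_\Gamma(n,E)$ for the number of applicable instances of $\Pi'$ on $E^X\cup B_n$. The *cost* of $\Gamma$ is the maximum of this number over $E$, as a function of $n$.

The datasets $B_n$ are free of charge. They can be of any size, can use further constants, and need not be computable. A program that reads $R$ directly is covered by adding rules that copy $X_R$ to $R$. Cost is a lower bound on the running time of seminaïve evaluation, whatever join algorithm is used.

We exclude negation because a module lives inside a recursive stratum. Other rules can turn its outputs into new inputs, and negating an input-dependent predicate on the way to an output would then violate stratification. Negation of precomputed relations is harmless, since their complements can be precomputed too.

### 4.2 The Width of a Module

We measure modules using the existential pebble game of Kolaitis and Vardi (1995).

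**Definition 2.** Let $k$ be at least the arity of $\Pi$. A *$k$-strategy* from a dataset $A$ to a dataset $B$, both over $\Sigma$, is a nonempty set $\mathcal S$ of mappings, each defined on at most $k$ constants of $A$, such that

1. each $f\in\mathcal S$ maps every fact of $A$ on whose constants it is defined to a fact of $B$,
2. $\mathcal S$ is closed under restriction, and
3. each $f\in\mathcal S$ defined on fewer than $k$ constants can be extended within $\mathcal S$ to any further constant of $A$.

Module $\Pi$ is *$k$-local* if every $k$-strategy from $A$ to $B$ is also one from $\mathrm{mat}(\Pi,A)$ to $\mathrm{mat}(\Pi,B)$. The *width* of $\Pi$ is the least such $k$.

The three conditions imply that all values of the mappings occur in $B$. Every module has a width: by induction on derivations, $\Pi$ is $k$-local whenever no rule has more than $k$ variables. For example, $\Pi^{\mathsf{stc}}$ has width three, as two pebbles cannot tell the ends of a two-edge path from vertices in two disjoint copies of that path.

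**Theorem 1.** *Let $\Pi$ be a module of width $k$.*

1. *Every rewriting of $\Pi$ has cost $\Omega((n/\log n)^k)$.*
2. *Some rewriting of $\Pi$ has cost $O(n^{2k-1})$.*
3. *If $\Pi$ is frontier-guarded or nonrecursive, then some plain rewriting of $\Pi$ has cost $O(n^k)$.*

For the modules in part 3, precomputation can therefore save at most a polylogarithmic factor. As an illustration, take one rule with a nullary head and a body over binary predicates whose core has treewidth $\tau\ge1$. Its width is $\tau+1$ (Dalmau, Kolaitis, and Vardi 2002; Atserias, Bulatov, and Dalmau 2007). Hence taking the core and decomposing it attains the best exponent of any rewriting.

Part 1 is a lifting argument in the tradition of Garg et al. (2018) and Lovett et al. (2022), who derive monotone circuit bounds from resolution width. Atserias and Dalmau (2008) relate that width to the pebble game. We give a direct proof with sunflowers, in the manner of Razborov, which handles recursion and loses only logarithmic factors.

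## 5 Symmetric–Transitive Closure

For $\Pi^{\mathsf{stc}}$ we can remove the logarithmic factors. View a dataset $E$ as a simple undirected graph, ignoring loops. Let $p(E)=\sum_w d(w)(d(w)-1)$, where $d(w)$ is the degree of $w$. This is the number of ordered two-edge paths.

**Theorem 2.** *There is an absolute constant $c>0$ such that every rewriting $\Gamma$ of $\Pi^{\mathsf{stc}}$ with at most $b$ body atoms per rule satisfies*

$$\mathrm{cost}_\Gamma(n,E)\ \ge\ c\cdot p(E)/b$$

*for every input $E$. Consequently, for $3\le n\le m\le n^2$, its worst-case cost on inputs with at most $n$ constants and $m$ facts is $\Omega(nm)$. In particular, its cost is $\Omega(n^3)$.*

The rewriting of Example 1 is thus worst-case optimal throughout this range of densities. On dense inputs, the custom algorithm beats every rewriting by a factor of order $n$.

The proof uses correctness only on subsets of $E$. It therefore also applies to a ground program built for one particular dataset, provided that the program remains correct when facts are deleted. The same argument applies to circuits, where cycles are given the least-fixpoint semantics.

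**Corollary 1.** *Every monotone circuit, with or without cycles, that computes the transitive closure of undirected graphs on $n$ vertices has $\Omega(n^3)$ binary AND gates.*

Warshall's algorithm matches this bound. With cycles, connectivity of a single pair needs only $O(n^2)$ gates, so the proof must show that different pairs cannot share much work.

To this end, we colour the vertices at random with two colours and keep the monochromatic edges. If $u$ and $v$ have different colours, then every derivation of $R(u,v)$ fails. Locating the failure in the derivation through a vertex $w$ reveals the colour of $w$, so each pair can extract many random bits from the program. On the other hand, a rule instance that serves many pairs almost never fails. Summed over all pairs, it supplies only a constant amount of information.

## 6 Modules of Arity at Most Two

We now turn to the arities found in RDF data. The *graph* of a set of atoms has their variables as vertices, and two distinct variables are adjacent if they occur in a common atom. A rule has an *acyclic body* if the graph of its body is a forest. It is a *forest rule* if the graph of its body together with its head is a forest. Transitivity has an acyclic body but is not a forest rule.

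Suppose that the head of a rule $A\to R(x,y)$ has distinct variables that are not adjacent in $A$. The *split* of this rule is $A\wedge A'\to R(x,y')$, where $A'$ is a copy of $A$ with every variable primed. The split entails the original rule.

**Theorem 3.** *For a module $\Pi$ of arity at most two, the following conditions are equivalent and decidable.*

- *(a) $\Pi$ is equivalent to a set of forest rules.*
- *(b) Some plain rewriting has $O(|\mathrm{mat}(\Pi,E)|+1)$ applicable instances on every input $E$.*
- *(c) Some rewriting has cost $o(n^3/\log^3 n)$.*
- *(d) $\Pi$ is 2-local.*

*If they fail, every rewriting has cost $\Omega(n^3/\log^3 n)$.*

*If all rules of $\Pi$ have acyclic bodies, then the conditions hold exactly when $\Pi$ entails the split of each of its rules that is not a forest rule. If they fail for such a module, the optimal cost is $\Theta(n^3)$.*

Thus no module of arity at most two has an optimal exponent strictly between two and three. For acyclic bodies, the test needs just one small materialisation per rule.

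**Example 3.** The rule $R(x,y)\wedge R(z,y)\to S(x,z)$ does not entail its split, so its optimal cost is cubic. After adding $S(x,x)\wedge S(z,z)\to S(x,z)$, the split is entailed, and the enlarged module has a linear rewriting.

In contrast, rules with connected bodies never derive a fact linking two disjoint datasets. A module with connected acyclic bodies is therefore cubic as soon as one of its rules is not a forest rule. This covers the Euclidean rule $R(x,y)\wedge R(x,z)\to R(y,z)$ and the usual axiomatisation of equality.

## 7 Conclusion

Custom algorithms give modular materialisation power that negation-free rewriting lacks, even with arbitrary precomputation. We have determined the optimal cost up to a constant factor for symmetric–transitive closure, and the optimal exponent for frontier-guarded and nonrecursive modules. For arity at most two, we have characterised the modules that have a linear rewriting.

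We leave open the exact exponent of general recursive modules. We also do not know whether the logarithmic factor in Theorem 3 can be removed for cyclic bodies, which would strengthen the Alon–Boppana bound for triangles. Our bounds say nothing about transformations of whole programs that apply negation to the input.

## References

- Afrati, F.; Cosmadakis, S.; and Yannakakis, M. 1995. On Datalog vs. polynomial time. *JCSS* 51.
- Alon, N., and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.
- Atserias, A.; Bulatov, A.; and Dalmau, V. 2007. On the power of $k$-consistency. *ICALP*.
- Atserias, A., and Dalmau, V. 2008. A combinatorial characterization of resolution width. *JCSS* 74.
- Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *JACM* 62.
- Cavalar, B., and Oliveira, I. 2025. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.
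- Dalmau, V.; Kolaitis, P.; and Vardi, M. 2002. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*.
- Erdős, P., and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- Fan, A.; Koutris, P.; and Roy, S. 2025. Circuits and formulas for Datalog over semirings. arXiv:2504.08914.
- Ganzinger, H., and McAllester, D. 2001. A new meta-complexity theorem for bottom-up logic programs. *IJCAR*.
- Garg, A.; Göös, M.; Kamath, P.; and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. *STOC*.
- Hu, P.; Motik, B.; and Horrocks, I. 2019. Modular materialisation of Datalog programs. *AAAI*. arXiv:1811.02304.
- Karchmer, M. 1993. On proving lower bounds for circuit size. *Structure in Complexity Theory*.
- Karchmer, M., and Wigderson, A. 1988. Monotone circuits for connectivity require super-logarithmic depth. *STOC*.
- Kikot, S.; Kontchakov, R.; Podolskii, V.; and Zakharyaschev, M. 2012. Exponential lower bounds and separation for query rewriting. arXiv:1202.4193.
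- Kolaitis, P., and Vardi, M. 1995. On the expressive power of Datalog: Tools and a case study. *JCSS* 51.
- Koutris, P., and Deep, S. 2023. The fine-grained complexity of CFL reachability. *POPL*.
- Lovett, S.; Meka, R.; Mertz, I.; Pitassi, T.; and Zhang, J. 2022. Lifting with sunflowers. *ITCS*.
- Mehlhorn, K., and Galil, Z. 1976. Monotone switching circuits and Boolean matrix product. *Computing* 16.
- Nappa, P.; Zhao, D.; Subotić, P.; and Scholz, B. 2019. Fast parallel equivalence relations in a Datalog compiler. *PACT*.
- Paterson, M. 1975. Complexity of monotone networks for Boolean matrix product. *TCS* 1.
- Razborov, A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akad. Nauk SSSR* 281.
- Yannakakis, M. 1981. Algorithms for acyclic database schemes. *VLDB*.
- Yannakakis, M. 1990. Graph-theoretic methods in database theory. *PODS*.
- Zhao, H.; Deep, S.; Koutris, P.; Roy, S.; and Tannen, V. 2024. Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436.

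## A Appendix

All lower bounds start from the following normal form.

**Claim 1.** *Let $\Gamma$ be a rewriting of $\Pi$ with at most $b$ body atoms per rule, and let $E$ be an input with constants in $[n]$. There is a variable-free program $G$ such that*

- *each rule has at most two body atoms,*
- *at most $b\cdot\mathrm{cost}_\Gamma(n,E)$ rules have a nonempty body, and*
- *for each $D\subseteq E$, the $\Sigma$-facts of $\mathrm{mat}(G,D^X)$ are exactly those of $\mathrm{mat}(\Pi,D)$.*

*Proof.* Take the instances applicable on $E^X\cup B_n$, and add the facts of $B_n$ as rules with empty bodies. By monotonicity, these include all instances applicable on $D^X\cup B_n$. Using fresh atoms, replace each rule with $j>2$ body atoms by $j-1$ rules with two. ∎

### A.1 Proof of Theorem 1

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *kernel*. A family of $j$-element sets that contains no sunflower with $L$ members has at most $j!\,L^j$ members (Erdős and Rado 1960).

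**Claim 2.** *Let $k$ be at least the arity of $\Pi$. If $\Pi$ is not $k$-local, then every rewriting of $\Pi$ has cost $\Omega((n/\log n)^{k+1})$.*

*Proof.* There are a $k$-strategy $\mathcal S$ from some $A$ to some $B$, a fact $F\in\mathrm{mat}(\Pi,A)$, and a mapping $f_0\in\mathcal S$ defined exactly on the constants of $F$, such that $f_0(F)\notin\mathrm{mat}(\Pi,B)$. Let $C$ be the set of constants of $A$. It is nonempty, since otherwise $A\subseteq B$. Let $q\ge1$ be the number of constants of $B$, and let $N=\lfloor n/|C|\rfloor$.

*Test inputs.* Identify $C\times[N]$ with a subset of $[n]$, and call its elements *points*. A *section* $t$ maps each $c\in C$ to a point in $\{c\}\times[N]$. Let $E$ be the union of $t(A)$ over all sections, and let $G$ be given by Claim 1.

A *colouring* $\chi$ maps the points to the constants of $B$, and we use the uniform measure on colourings. Let $E_\chi=\{H\in E\mid\chi(H)\in B\}$ and $J_\chi=\mathrm{mat}(G,E_\chi^X)$. By (1),

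$$t(F)\notin J_\chi \quad\text{whenever}\quad \chi(t(F))=f_0(F). \tag{2}$$

Suppose that $G$ has at most $\delta(N/\log N)^{k+1}$ rules with nonempty bodies, where $\delta\le1$. We derive a contradiction for a small constant $\delta$ and all large $N$. Let $\mathcal A$ be the set of atoms occurring in those rules.

*Forcing.* A *pattern* is a partial colouring of at most $k$ points. The number of pairs of an atom $g\in\mathcal A$ and a pattern $\varphi$ is bounded by some $\nu=N^{O(1)}$. Let $\varepsilon=1/(2q^k\nu)$. Start with the set $\mathcal X$ of all colourings. While some set

$$Z(g,\varphi)=\{\chi\in\mathcal X\mid \varphi\subseteq\chi \text{ and } g\notin J_\chi\}$$

is nonempty and has measure below $\varepsilon$, remove it from $\mathcal X$. Each pair is treated at most once, so the total measure removed is at most $q^{-k}/2$. Every pattern therefore still has an extension in $\mathcal X$.

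With the final $\mathcal X$, say that $\varphi$ *forces* $g$ if $Z(g,\varphi)$ is empty. Otherwise this set has measure at least $\varepsilon$. Forcing is preserved when a pattern is extended, and a pattern that forces the body atoms of a rule also forces its head.

Let $\mathcal F_g$ consist of the domains of the minimal patterns that force $g$. If $g$ is in $E^X$ or has the form $t(F)$, add the set of constants of $g$ as one further member. All members have at most $k$ points. For a rule $\rho$ with a nonempty body, let $\mathcal F_\rho$ be the union of $\mathcal F_g$ over the at most three atoms $g$ of $\rho$.

*Sunflowers are small.* Suppose that the domains of $\ell\ge2$ minimal patterns forcing $g$ form a sunflower. Discard the domain that equals the kernel, if there is one. At least $(\ell-1)/q^k$ of the remaining patterns have the same restriction $\psi$ to the kernel. By minimality, $\psi$ does not force $g$. A colouring in $Z(g,\psi)$ must disagree with each of these patterns outside the kernel, and these events are independent. Hence

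$$\varepsilon\le(1-q^{-k})^{(\ell-1)/q^k},$$

which gives $\ell=O(\log N)$. Each $\mathcal F_\rho$ consists of at most three such families and three further sets. Thus, for some $L=O(\log N)$, no $\mathcal F_\rho$ contains a sunflower with $L$ members. By the sunflower bound, for every set $K$ at most $j!\,L^j$ members of $\mathcal F_\rho$ consist of $K$ and $j$ further points.

*Choosing a section.* For a section $t$, let $S_g$ and $S_\rho$ be the unions of those members of $\mathcal F_g$ and $\mathcal F_\rho$, respectively, that lie in $t(C)$. If $|S_\rho|>k$, we can add such members one at a time, each contributing a new point, until their union first exceeds $k$ points. This takes at most $k+1$ steps and gives a set of $j$ points with $k<j\le2k$.

We count the sets obtainable in this way over all sections. A step that adds $i$ points has at most $2^k$ choices for the overlap with the previous union, and then at most $i!\,L^i$ choices for the member. There are thus $O(L^j)$ such sets of size $j$. Each lies in the image of a uniformly random section with probability at most $N^{-j}$, so

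$$\Pr_t[\,|S_\rho|>k\,]=O\big((\log N/N)^{k+1}\big).$$

The hidden constant does not depend on $\delta$. For small $\delta$, the union bound gives a section $t$ with $|S_\rho|\le k$ for all $\rho$. Fix it, and identify each $c\in C$ with $t(c)$. The members of $\mathcal S$ are now patterns.

*The contradiction.* We show the following by induction on derivations in $G$ from $t(A)^X$: if $g\in\mathcal A$ is derived, then every $f\in\mathcal S$ with domain $S_g$ forces $g$.

- If $g$ is the head of a rule with an empty body, then every pattern forces it.
- If $g=t(H)^X$ with $H\in A$, then $S_g$ contains the constants of $H$, and $f(H)\in B$. Hence $t(H)\in E_\chi$ for every $\chi$ extending $f$.
- Otherwise $g$ is derived by a rule $\rho$ with a nonempty body. Since $|S_\rho|\le k$, we can extend $f$ to some $f'\in\mathcal S$ with domain $S_\rho$. By induction, restrictions of $f'$ force the body atoms, so $f'$ forces $g$. A minimal subpattern of $f'$ that forces $g$ has its domain inside $S_g$, by the definition of $S_g$. Thus $f$ forces $g$.

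The atom $g=t(F)$ is derived, because $F\in\mathrm{mat}(\Pi,A)$. It is not an input, and by (2) it is not the head of a rule with an empty body, so $g\in\mathcal A$. Extend $f_0$ to some $f\in\mathcal S$ with domain $S_g$, and extend $f$ to some $\chi\in\mathcal X$. Since $f$ forces $g$, we have $t(F)\in J_\chi$, which contradicts (2). ∎

Part 1 follows from Claim 2, applied with $k-1$, when the width $k$ exceeds the arity. If the width equals the arity, take the input containing all facts over $[n]$. Correctness on the empty input means that $B_n$ contains no $\Sigma$-fact of positive arity, so at least $n^k$ facts each need a rule instance of their own.

**Claim 3.** *A $k$-local module has a rewriting of cost $O(n^{2k-1})$.*

*Proof.* Fix a rule $A\to H$ of $\Pi$, and let $S_0$ be the set of its head variables. Over a dataset $B$ we define sets $\mathit{Ok}^i_S$ for $|S|\le k$ and $\mathit{Ext}^i_S$ for $|S|<k$, where $S$ ranges over sets of variables of the rule. Their elements are assignments of constants of $B$ to $S$.

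- $\mathit{Ext}^0_S$ contains all such assignments.
- $\mathit{Ok}^i_S$ contains $f$ if $f$ maps every atom of $A$ with variables in $S$ into $B$, and $f|_{S'}\in\mathit{Ext}^i_{S'}$ for every $S'\subseteq S$ with $|S'|<k$.
- $\mathit{Ext}^{i+1}_S$ contains $f\in\mathit{Ok}^i_S$ if, for every variable $y\notin S$ of the rule, $f$ has an extension in $\mathit{Ok}^i_{S\cup\{y\}}$.

These sets decrease with $i$. If $B$ has at most $n$ constants, the sets $\mathit{Ext}^0_S$ have total size at most some $d=O(n^{k-1})$ that does not depend on $B$. Hence $\mathit{Ext}^d=\mathit{Ext}^{d+1}$, and the union of the sets $\mathit{Ok}^d_S$ is either empty or a $k$-strategy from $A$ to $B$. By locality,

$$\text{if } B \text{ is closed under } \Pi \text{ and } f\in\mathit{Ok}^d_{S_0}, \text{ then } f(H)\in B. \tag{3}$$

The rewriting copies each $X_R$ to $R$ and collects the input constants in a unary predicate $\mathit{Dom}$. For each rule of $\Pi$, it expresses the definitions above in datalog, with one auxiliary predicate for each projection, and it derives $H$ from $\mathit{Ok}^d_{S_0}$. The index $i$ becomes an argument, and $B_n$ provides the successor relation on $\{0,\dots,d\}$ with its endpoints. Each instance is determined by at most $k$ input constants and one index, so the cost is $O(n^{2k-1})$.

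For soundness, take $B=\mathrm{mat}(\Pi,E)$ together with $E^X$, $B_n$, and the auxiliary relations computed over $B$. By (3), this is a model of the rewriting. For completeness, the restrictions of any full match of $A$ belong to all the sets above, so the derived $\Sigma$-facts are closed under $\Pi$. ∎

**Claim 4.** *If a $k$-local module is frontier-guarded or nonrecursive, then (3) holds for some $d$ independent of $B$ and $n$.*

*Proof.* The guarded negation fragment of first-order logic is built from atoms and equalities using $\wedge$, $\vee$, $\exists$, negation of sentences, and formulas $\alpha\wedge\neg\varphi$ where the atom $\alpha$ contains all free variables of $\varphi$. Every satisfiable sentence of this fragment has a finite model (Bárány, ten Cate, and Segoufin 2015).

Fix a rule $A\to H$. We may assume that it has variables, since otherwise $d=0$ works. Introduce a predicate $Y_S$ for each set $S$ of at most $k$ of its variables. Let $\Theta$ express the three conditions of Definition 2 by the universally quantified implications

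- $Y_S\to\alpha$, for each $\alpha\in A$ with variables in $S$;
- $Y_S\to Y_{S'}$, for each $S'\subseteq S$; and
- $Y_S\to\exists y\,Y_{S\cup\{y\}}$, for $|S|<k$ and $y\notin S$.

If $\Pi$ is frontier-guarded, consider the sentence $\Theta\wedge\Pi\wedge\exists\bar x\,(Y_{S_0}(\bar x)\wedge\neg H)$. If $\Pi$ is nonrecursive, unfold it into a positive existential formula $\psi(\bar x)$ saying that $H$ is derivable, and consider $\Theta\wedge\exists\bar x\,(Y_{S_0}(\bar x)\wedge\neg\psi(\bar x))$. In either case the sentence can be written in the fragment. By locality it has no finite model, so it has no model at all.

Now start from a fact $Y_{S_0}(\bar c)$ with distinct constants $\bar c$. Apply the implications of $\Theta$ fairly, one at a time, using a fresh constant for each existential quantifier. The limit $U$ satisfies $\Theta$, and so does its closure under $\Pi$. By unsatisfiability, $\Pi$ derives $H[\bar c/\bar x]$ from $U$. This derivation uses only facts created in the first $d$ steps, for some $d$.

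Let $f\in\mathit{Ok}^d_{S_0}$ over a dataset $B$, and map $\bar c$ according to $f$. We extend this mapping step by step so that, after $j\le d$ steps, each $Y_S$-fact is mapped into $\mathit{Ok}^{d-j}_S$ and each $\Sigma$-fact is mapped into $B$. The first two kinds of implication preserve this property by the definition of $\mathit{Ok}$. For the third kind, an element of $\mathit{Ok}^i_S$ with $|S|<k$ and $i\ge1$ lies in $\mathit{Ext}^i_S$, so it has the required extension in $\mathit{Ok}^{i-1}_{S\cup\{y\}}$. By (1), $f(H)\in\mathrm{mat}(\Pi,B)$, which proves (3). ∎

Claim 3 is part 2 of the theorem. With a constant $d$, the indices in its construction can be moved into the predicate names. This gives a plain rewriting with at most $k$ variables per rule and proves part 3. ∎

### A.2 Proof of Theorem 2

Let $U$, $W$, and $V$ be disjoint finite sets of vertices. An *edge* is a pair in $U\times W$ or $W\times V$, and we also regard each edge as a nullary atom. A triple $t=(u,w,v)\in U\times W\times V$ has the edges $uw$ and $wv$.

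For a variable-free program $G$, let $I_t=\mathrm{mat}(G,\{uw,wv\})$. For a colouring $\chi:U\cup W\cup V\to\{0,1\}$, let $J_\chi$ be the materialisation of $G$ on the monochromatic edges.

**Claim 5.** *There is an absolute constant $K$ with the following property. Let $T\subseteq U\times W\times V$, and let $G$ be a variable-free program with at most two body atoms per rule. Suppose that there are atoms $o_{uv}$ such that*

- *$o_{uv}\in I_t$ for each $t=(u,w,v)\in T$, and*
- *$o_{uv}\notin J_\chi$ whenever $\chi(u)\ne\chi(v)$.*

*Then at least $|T|/(2K)$ rules of $G$ have two body atoms.*

*Proof.* Choose $\chi$ uniformly at random. For each pair $(u,v)\in U\times V$, we define a tuple $M_{uv}$ of random bits. We then bound the total entropy of these tuples from above and from below.

*The structure of one rule.* Let $\rho$ be a rule with two body atoms. Let $P_\rho$ be the set of $t\in T$ for which both atoms are in $I_t$, and let $Z_\rho$ be the event that at least one of them is not in $J_\chi$. If $t$ is monochromatic, then $I_t\subseteq J_\chi$. Therefore,

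$$Z_\rho \text{ implies that no triple in } P_\rho \text{ is monochromatic.} \tag{4}$$

Fix a maximal set $Q\subseteq P_\rho$ whose $2|Q|$ edges are distinct and form a forest. Let $r=|Q|$, and let $S_\rho$ be the set of vertices of the triples in $Q$. It has at most $r$ vertices in each of $U$, $W$, and $V$. The edges of a forest are monochromatic independently, each with probability $1/2$, so (4) gives

$$\Pr[Z_\rho]\le(3/4)^r. \tag{5}$$

Every triple in $P_\rho$ has at least two vertices in $S_\rho$, since otherwise it could be added to $Q$.

*The bits.* Rule $\rho$ contributes bits of two kinds.

- The bit $Y_\rho$ is 1 if the first body atom of $\rho$ is not in $J_\chi$. We include it in $M_{uv}$ whenever $u,v\in S_\rho$.
- For each edge $e$ with both ends in $S_\rho$, the bit $Y_{\rho,e}$ is 1 if $Z_\rho$ holds and $e$ is monochromatic. We include it in $M_{uv}$ whenever $e$ is an edge of some triple $(u,w,v)\in P_\rho$.

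Which bits occur in $M_{uv}$ does not depend on $\chi$.

*Upper bound.* Let $\mathsf H$ denote entropy in bits. A bit that is 1 with probability $\pi$ has entropy at most $2\sqrt{\pi}$.

The bit $Y_\rho$ occurs in at most $r^2$ tuples, and by (5) it is 1 with probability at most $(3/4)^r$.

There are at most $2r^2$ bits $Y_{\rho,e}$. If $e$ is an edge of exactly $\ell$ triples of $P_\rho$, then $Y_{\rho,e}$ occurs in $\ell$ tuples. When it is 1, the $\ell$ distinct third vertices of these triples all have the colour opposite to that of $e$, by (4). Hence

$$\Pr[Y_{\rho,e}=1]\le\min\{(3/4)^r,\,2^{-\ell}\}\le(3/4)^{r/2}\,2^{-\ell/2}.$$

Counted once for each tuple in which they occur, the bits of $\rho$ thus have total entropy at most

$$2r^2(3/4)^{r/2}+4r^2(3/4)^{r/4}\max_{\ell\ge0}\ell\,2^{-\ell/4}.$$

Let $K$ be the supremum of this expression over $r\ge0$, which is finite. If $G$ has $s$ rules with two body atoms, subadditivity of entropy gives

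$$\sum_{u,v}\mathsf H(M_{uv})\le Ks. \tag{6}$$

*Lower bound.* Fix $u$ and $v$, and let $W_{uv}=\{w\mid(u,w,v)\in T\}$. We show that, if $\chi(u)\ne\chi(v)$, then these two colours and $M_{uv}$ determine $\chi(w)$ for every $w\in W_{uv}$.

Let $t=(u,w,v)$. Independently of $\chi$, fix a finite derivation tree of $o_{uv}$ from the edges of $t$. As in the game of Karchmer and Wigderson (1988), we descend this tree while keeping the current atom outside $J_\chi$. This holds at the root. The current atom cannot come from a rule with an empty body, so the following cases are exhaustive.

- The atom is a leaf, and hence an edge of $t$. This edge is not monochromatic, which determines $\chi(w)$.
- The atom comes from a rule with one body atom. That atom is outside $J_\chi$ too, and we move to it.
- The atom comes from a rule $\rho$ with two body atoms. Then $t\in P_\rho$, and $Z_\rho$ holds. If $u,v\in S_\rho$, the bit $Y_\rho$ of $M_{uv}$ identifies a body atom outside $J_\chi$, and we move to it. Otherwise, an edge $e$ of $t$ has both ends in $S_\rho$. Since $Z_\rho$ holds, the bit $Y_{\rho,e}$ of $M_{uv}$ tells us whether $e$ is monochromatic, which determines $\chi(w)$.

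The colours of $W_{uv}$ are uniform and independent of $\chi(u)$ and $\chi(v)$, and the latter two differ with probability $1/2$. Thus

$$\mathsf H(M_{uv})\ge\mathsf H\big(M_{uv}\mid\chi(u),\chi(v)\big)\ge|W_{uv}|/2.$$

Summing over all pairs and using (6), we obtain $|T|/2\le Ks$. ∎

To prove the theorem, assign each constant of $E$ to $U$, $W$, or $V$ independently and uniformly. Let $T$ consist of the two-edge paths $(u,w,v)$ of $E$ that lie in $U\times W\times V$. Its expected size is $p(E)/27$, so we can fix a partition that attains at least this value.

Take $G$ from Claim 1, with the edges as fresh atoms. For each fact $R(x,y)\in E$ whose constants are the ends of an edge $e$, add the rule $e\to X_R(x,y)$. Let $o_{uv}=R(u,v)$. A path in $T$ connects its ends, whereas monochromatic edges never connect vertices of different colours. Claim 5 therefore applies and gives

$$b\cdot\mathrm{cost}_\Gamma(n,E)\ge p(E)/(54K).$$

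For the worst-case bound, let $E$ contain one fact for each edge of a complete bipartite graph with sides of sizes $d=\min\{\lfloor m/n\rfloor,\lfloor n/2\rfloor\}$ and $n-d$. Then $|E|\le m$ and $p(E)\ge d(n-d)(n-d-1)=\Omega(nm)$. ∎

For Corollary 1, write each AND gate as a rule with two body atoms and each OR gate as rules with one. Then apply Claim 5 to a balanced partition with $T=U\times W\times V$. ∎

### A.3 Proof of Theorem 3

The upper bounds use the semijoin technique of Yannakakis (1981; 1990).

**Claim 6.** *A module of arity at most two that is equivalent to a set of forest rules satisfies (b). A module of arity at most two with acyclic bodies has a plain rewriting of cost $O(n^3)$.*

*Proof.* Copy each $X_R$ to $R$, and collect the input constants in $\mathit{Dom}$.

Consider a forest rule. If its head has two distinct variables, delete the edge between them from the rule's graph. Root each resulting tree at its head variable if it has one, and arbitrarily otherwise. For each variable $z$, we compute the set $N_z$ of values of $z$ that extend to a match of the body atoms in its subtree, using the following rules.

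- For each child $z'$ of $z$, derive $N'_{z'}(z)$ from $N_{z'}(z')$ and the body atoms containing both variables.
- Derive $N_z(z)$ from $\mathit{Dom}(z)$, all these atoms $N'_{z'}(z)$, and the body atoms whose only variable is $z$.

Each tree without a head variable is summarised by a nullary atom. A final rule derives the head from the atoms $N_x(x)$ of its variables, any body atoms on the deleted edge, the summary atoms, and any nullary body atoms. Every applicable instance of these rules is determined by at most one input constant or one fact of $\mathrm{mat}(\Pi,E)$. This proves (b).

Now consider a rule with an acyclic body that is not a forest rule. Its head variables are joined by a path $z_0,\dots,z_j$ in the body. Delete the edges of this path, root the resulting trees at the $z_i$, and compute the sets $N_{z_i}$ as before. The matching pairs for $(z_0,z_{i+1})$ can then be derived from those for $(z_0,z_i)$ by a rule with three variables. ∎

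**Claim 7.** *A 2-local module $\Pi$ of arity at most two is equivalent to a set of forest rules.*

*Proof.* Let $A$ be a rule body, and let $K$ be a graph on its variables that contains the graph of $A$. A *cover* of $K$ is a finite graph $\tilde K$ with a surjection $\pi$ onto the vertices of $K$ that maps the neighbours of each vertex bijectively to the neighbours of its image. A *lift* of an atom is a preimage under $\pi$ whose distinct terms are adjacent in $\tilde K$. Let $\tilde A$ contain all lifts of the atoms of $A$.

Consider the mappings that send at most two variables to preimages under $\pi$, and that send variables adjacent in $K$ to adjacent vertices. They form a 2-strategy from $A$ to $\tilde A$.

In particular, let $K$ be the graph of $A$, and let $\tilde K$ consist of two disjoint copies of $K$. Locality then gives the following.

$$\text{If } \Pi \text{ entails a rule that has a split, then } \Pi \text{ entails the split.} \tag{7}$$

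Now let $A\to H$ be a rule of $\Pi$, and let $K$ be the graph of its body and head. Let $g$ be the largest number of variables in a rule of $\Pi$. Choose a cover $\tilde K$ with no cycle of length at most $g$. Such a cover exists because free groups are residually finite. Indeed, orient the edges of $K$, and take a finite group with an element $\gamma_e$ for each edge $e$ such that no nonempty reduced word of length at most $g$ in these elements is trivial. Then join $(x,\gamma)$ to $(y,\gamma\gamma_e)$ for each edge $e=(x,y)$ and each group element $\gamma$. By locality, $\mathrm{mat}(\Pi,\tilde A)$ contains a lift $\tilde H$ of $H$.

A *justification* of a fact $F$ is a forest rule entailed by $\Pi$, together with a substitution that maps its body into $\tilde A$, maps its head to $F$, and is injective on the head variables. We show by induction on derivations that every fact in $\mathrm{mat}(\Pi,\tilde A)$ has a justification. A fact $F\in\tilde A$ is justified by $F\to F$, with its constants read as variables.

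Suppose that $F$ is derived by an instance $F_1\wedge\dots\wedge F_j\to F$. The set $C$ of constants of this instance has at most $g$ elements. In the justification of each $F_i$, name the head variables by their images in $C$, and rename all other variables apart. Let $A_0$ be the union of the bodies of these justifications. Then $\Pi$ entails $A_0\to F$, and the combined substitution maps $A_0$ into $\tilde A$ and fixes $C$.

We check that the graph of $A_0$ is a forest. A cycle with at most one vertex in $C$ would lie in a single justification, which is impossible. Cut any other cycle at its vertices in $C$. A segment with an interior vertex would lie in one justification and join its two head variables, so it would form a cycle with the head edge of that forest rule. Hence all vertices of the cycle are in $C$. But then it is a cycle in $\tilde K$ of length at most $g$, which is also impossible.

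If $A_0\to F$ is a forest rule, it justifies $F$. Otherwise it has a split, which is a forest rule and is entailed by (7). Applying the combined substitution to both copies of $A_0$ shows that the split justifies $F$. This completes the induction.

Composing the justification of $\tilde H$ with $\pi$ shows that its forest rule entails $A\to H$. Taking one such forest rule for each rule of $\Pi$ gives an equivalent program. ∎

**Claim 8.** *If $\Pi$ entails a rule $A\to R(x,y)$ that has a split, but does not entail the split, then every rewriting of $\Pi$ has cost $\Omega(n^3)$.*

*Proof.* Let the rule have $j$ variables, and let $U$, $W$, and $V$ be disjoint sets of size $\lfloor n/j\rfloor$. A triple $t=(u,w,v)$ defines the substitution that maps $x$ to $u$, maps $y$ to $v$, and maps every other variable $z$ to a constant $(z,w)$. The union $E$ of all datasets $t(A)$ has at most $n$ constants. Take $G$ from Claim 1.

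For each triple $t=(u,w,v)$, add a rule $uw\to t(\alpha)^X$ for each $\alpha\in A$ not containing $y$, and a rule $wv\to t(\alpha)^X$ for each $\alpha\in A$ not containing $x$. No atom of $A$ contains both variables, so $R(u,v)\in I_t$.

Given a colouring $\chi$, take two copies of $A$, indexed by the colours. Map $u$ to the variable $x$ in copy $\chi(u)$, map $v$ to $y$ in copy $\chi(v)$, and map $(z,w)$ to $z$ in copy $\chi(w)$. Every fact supplied by a monochromatic edge is mapped into one of the copies. If $R(u,v)\in J_\chi$ held with $\chi(u)\ne\chi(v)$, then $\Pi$ would entail the split by (1). Hence Claim 5 applies with $T=U\times W\times V$ and $o_{uv}=R(u,v)$. ∎

Claim 6 shows that (a) implies (b). Condition (b) implies (c) because the materialisation has $O(n^2)$ facts. By Claim 2 with $k=2$, failure of (d) gives the bound $\Omega(n^3/\log^3 n)$, so (c) implies (d). Finally, (d) implies (a) by Claim 7.

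To decide the conditions, search in parallel for an equivalent finite set of forest rules and for two datasets with a 2-strategy that violates locality. Each candidate can be checked, and exactly one of the searches succeeds.

Suppose now that all rules of $\Pi$ have acyclic bodies. Each rule that is not a forest rule has a split, and this split is a forest rule. If $\Pi$ entails all these splits, then replacing the rules by their splits establishes (a). Otherwise, Claims 6 and 8 show that the optimal cost is $\Theta(n^3)$, so (c) fails. ∎
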